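# Time Complexity of Parallel Variance Reduction: Short Proofs via a Hypercube Construction

Claude

*Autonomous unpublished manuscript*

## Abstract

When the workers of a cluster run at different speeds, an optimization method is best judged by its running time. Tovmasyan, Maranjyan and Richtárik (2026) bounded this time from both sides under mean-squared smoothness, with an upper bound for their method Rennala MVR and a lower bound for all zero-respecting methods. We give short, self-contained proofs of both bounds at full strength. The main simplification is in the lower bound, which accounts for most of the original argument. Our hard instance is a separable function whose stationary points are the vertices of a cube, plus disjoint bumps that carry all the noise. The only probabilistic tools needed are a union bound and Markov's inequality.

**Table 1:** Ingredients of the lower bound.

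| Step | Tovmasyan et al. (2026) | This paper |
|---|---|---|
| Hard function | Chain of Carmon et al. (2020), five imported properties | Separable function plus disjoint bumps |
| Oracle | Smoothed progress indicator, imported from Arjevani et al. (2023) | Multiply the bumps by one Bernoulli variable |
| Elapsed time | Two lemmas imported from Tyurin and Richtárik (2023) | One counting identity and Markov's inequality |
| Additive term | Gaussian testing and Pinsker's inequality | The same argument in dimension one |

## 1 Introduction

Iteration counts say little about a parallel method if some workers are much slower than others. Tyurin and Richtárik (2023) therefore measured complexity in seconds, and showed that Rennala SGD is optimal in this sense for smooth nonconvex problems. Tovmasyan et al. (2026) extended the theory to variance reduction. Their main result is a pair of time bounds: Theorem 5.2 of their paper, which rests on their Theorem 5.1, and Theorem 6.7.

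The lower bound draws on technical results from three earlier papers. Some of that machinery was designed for higher-order oracles and arbitrary randomized algorithms, and neither appears in the statement. It is natural to ask how much of it the theorem needs. We show that a direct construction replaces all of it.

### 1.1 Contributions

- We construct a hard instance whose variance and mean-squared smoothness each take one line to check (Lemma C.1).
- We deduce the lower bound from a first-moment argument, with explicit constants and for every $\varepsilon\le\bar L\Delta/2$ (Theorem 6.1).
- We prove the upper bound with the original algorithm and parameters (Theorems 5.1 and 5.2). The convergence argument here is a streamlined form of the standard one, and we claim no new technique for it. A single counting lemma serves both the upper and the lower bound.

### 1.2 Related Work

Zero-chains for nonconvex problems are due to Carmon et al. (2020), who build on Nesterov (2004). Arjevani et al. (2023) hid the next coordinate of the chain behind a Bernoulli variable and found the scaling appropriate for mean-squared smoothness. We keep both ideas. Their oracle requires a smooth surrogate for the index of the next coordinate, a device that recent lower bounds still use (Fazla et al., 2026; Gu et al., 2026). Ours requires none.

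The two parts of our instance have precedents. A separable term with a flat point at zero and a minimum to its right appears in Carmon et al. (2021), where it is added to a quadratic chain. Zhang et al. (2026) add disjoint noisy bumps to a linear function to prove a zeroth-order lower bound on a ball. We have not seen the combination used here, with bumps at the vertices of a cube. Dividing a run into one stage per coordinate comes from Tyurin and Richtárik (2023). Time windows holding a prescribed number of samples appear in Tyurin (2025).

On the algorithmic side, momentum variance reduction (MVR) was introduced by Cutkosky and Orabona (2019). The shortest earlier analysis we know is that of Liu et al. (2020). Like them, and like Li et al. (2021), we combine a descent inequality with a recursion for the estimation error.

## 2 Problem Setup

We minimize $f(x)=\mathbb E_{\xi\sim\mathcal D}[f(x;\xi)]$ over $\mathbb R^d$, and seek a random point with $\mathbb E\|\nabla f(x)\|^2\le\varepsilon$. There are $n$ workers, all sampling independently from $\mathcal D$. Worker $i$ spends $\tau_i$ seconds per stochastic gradient, where $0<\tau_1\le\dots\le\tau_n$. Communication takes no time.

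### 2.1 Assumptions

**Assumption 2.1 (Lower boundedness).** $f(x^0)-\inf f\le\Delta$.

**Assumption 2.2 (Bounded variance).** Each $f(\cdot;\xi)$ is differentiable, and for all $x$,
$$\mathbb E\nabla f(x;\xi)=\nabla f(x),\qquad \mathbb E\|\nabla f(x;\xi)-\nabla f(x)\|^2\le\sigma^2 .$$

**Assumption 2.3 (Mean-squared smoothness).** For all $x,y$,
$$\mathbb E\|\nabla f(x;\xi)-\nabla f(y;\xi)\|^2\le\bar L^2\|x-y\|^2 .$$

By Jensen's inequality, $\nabla f$ is then $\bar L$-Lipschitz.

## 3 Background and Motivation

For real $S>0$ and $t\ge0$, define
$$T(S)=\min_{m\in[n]}\Big(\sum_{i=1}^m\frac1{\tau_i}\Big)^{-1}(S+m),\qquad N(t)=\sum_{i=1}^n\Big\lfloor\frac t{\tau_i}\Big\rfloor .$$
The function $T$ is nondecreasing, and $T(aS)\le aT(S)$ for $a\ge1$. The function $N$ counts the gradients that fit into $t$ seconds. Both time bounds involve $T$ because it inverts $N$ up to a factor of two.

**Lemma 3.1 (Proof in Appendix A).** For every $S>0$,
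$$N\big(T(S)/2\big)\le S\le N\big(T(S)\big).$$

For the lower bound, we need an oracle that reveals a new coordinate only with a small probability $q$. Multiplying a whole chain function by $\xi/q$, with $\xi\sim\mathrm{Bernoulli}(q)$, achieves this, but the variance can then be of order $d/q$.

We avoid the factor $d$ by using two functions. The first, $U$, never reveals a coordinate, and its gradient is large except near the vertices of a cube. The second, $H$, has a bump at each unfinished vertex, pushing along the first zero coordinate of that vertex. Only $H$ needs to be multiplied by $\xi/q$. Since the bumps are disjoint, its gradient and smoothness bounds are those of a single bump, whatever the dimension.

## 4 Rennala MVR

The method of Tovmasyan et al. (2026) has parameters $\gamma>0$, $p\in(0,1]$ and $B_0,B\in\mathbb N$. The server first sets $g^0$ to the average of the first $B_0$ stochastic gradients it receives at $x^0$. For $k=0,\dots,K-1$, it then does the following.

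1. Set $x^{k+1}=x^k-\gamma g^k$.
2. Have all workers repeatedly compute pairs $(\nabla f(x^k;\xi),\nabla f(x^{k+1};\xi))$, with a fresh sample for each pair. A pair takes worker $i$ a time $2\tau_i$.
3. From the first $B$ pairs, with samples $\xi^{k,1},\dots,\xi^{k,B}$, form
$$g^{k+1}=(1-p)g^k+\frac1B\sum_{b=1}^B\Big(\nabla f(x^{k+1};\xi^{k,b})-(1-p)\nabla f(x^k;\xi^{k,b})\Big).$$

A job left over from an earlier round is either interrupted, or finished and discarded. The arrival order does not depend on the sample values, so the samples used are i.i.d.

## 5 Theoretical Results

### 5.1 Iteration Complexity

**Theorem 5.1 (Proof in Appendix B.1).** Let Assumptions 2.1–2.3 hold and let $0<\varepsilon<\sigma^2$. Take
$$\gamma=\frac1{4\bar L},\qquad p=\frac{\sqrt\varepsilon}\sigma,\qquad B=\Big\lceil\frac{6\sigma}{\sqrt\varepsilon}\Big\rceil,\qquad B_0=\Big\lceil\frac{6\sigma^2}\varepsilon\Big\rceil .$$
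Then $\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(x^k)\|^2\le\varepsilon$ whenever $K\ge 24\bar L\Delta/\varepsilon+\sigma/\sqrt\varepsilon$.

### 5.2 Time Complexity

**Theorem 5.2 (Proof in Appendix B.2).** In the setting of Theorem 5.1, with the smallest admissible $K$, Rennala MVR finds an $\varepsilon$-stationary point in time at most
$$T(B_0)+4K\,T(B)=O\left(\Big(\frac{\bar L\Delta}\varepsilon+\frac\sigma{\sqrt\varepsilon}\Big)\,T\Big(\frac\sigma{\sqrt\varepsilon}\Big)+T\Big(\frac{\sigma^2}\varepsilon\Big)\right).$$

## 6 Lower Bound on Time Complexity

We use the model of Tovmasyan et al. (2026, Section 6).

### 6.1 Protocol and Oracle Model

Fix any integer $B\ge1$. Worker $i$ needs $\tau_i(b)$ seconds for a batch of $b\le B$ points, where $\tau_i(\cdot)$ is nondecreasing and $\tau_i=\tau_i(1)$. All workers are idle at time $t^0=0$.

At interaction $k=1,2,\dots$, the algorithm uses the earlier replies to choose a time $t^k\ge t^{k-1}$, a worker $i$ and a batch.

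- If the worker is idle, it starts on this batch.
- If it started a batch of size $b$ at a time $s\le t^k-\tau_i(b)$, it returns the stochastic gradients at those $b$ points and becomes idle. All of them use one fresh sample $\xi^k$.
- Otherwise it keeps working.

### 6.2 Algorithm Class

An algorithm is *zero-respecting* if each point it submits is supported on coordinates where some previously received gradient is nonzero. The definition of Tovmasyan et al. can be read as also allowing the supports of pending gradients. Remark C.3 covers that reading.

### 6.3 Time Complexity Measure

An instance is *admissible* if it satisfies Assumptions 2.1–2.3 with $x^0=0$, in any dimension. Let $X_t$ be the set of points whose batches are completed by time $t$, and let $\inf\emptyset=\infty$. The complexity $m_{\rm time}(B,\Delta,\bar L,\sigma^2)$ is the supremum, over admissible oracles and distributions of objectives, of
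$$\inf_{\text{zero-respecting algorithms}}\ \inf\Big\{t\ge0:\ \mathbb E\inf_{x\in X_t}\|\nabla f(x)\|^2\le\varepsilon\Big\}.$$

**Theorem 6.1 (Proof in Appendix C).** Let $\Delta,\bar L,\sigma>0$, $B\ge1$ and $0<\varepsilon\le\bar L\Delta/2$. Then, with $c=10^{-7}$,
$$m_{\rm time}(B,\Delta,\bar L,\sigma^2)\ \ge\ c\left(\frac{\bar L\Delta\min\{\sqrt\varepsilon/\sigma,\,1\}}{\varepsilon}+1\right)T\Big(\frac{\sigma^2}\varepsilon\Big).$$
A single admissible instance gives this bound for all zero-respecting algorithms.

## 7 Conclusion

Both time bounds follow from elementary arguments. For the lower bound, the key step is to let one function keep the gradient large and another reveal the coordinates. Like the original theorem, our result concerns zero-respecting algorithms. We do not address the gap between the two bounds.

## A Proof of Lemma 3.1

Put $y_i=T(S)/\tau_i$. The definition of $T$ says that $\sum_{i\le m}(y_i-1)\le S$ for every $m$, with equality for some $m$. The terms are nonincreasing and $S>0$, so the largest partial sum is the sum of the positive terms:
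$$\sum_{i=1}^n(y_i-1)_+=S .$$
Now sum the inequalities $\lfloor y_i/2\rfloor\le(y_i-1)_+\le\lfloor y_i\rfloor$ over $i$. ∎

## B Proofs of Upper Bounds

### B.1 Proof of Theorem 5.1

Let $\delta^k=g^k-\nabla f(x^k)$ and $a_k=\mathbb E\|\delta^k\|^2$, so that $a_0\le\sigma^2/B_0\le\varepsilon/6$.

Condition on the samples drawn before round $k$. Then $\delta^{k+1}$ equals $(1-p)\delta^k$ plus the average of $B$ independent centered copies of
$$Z=\big[\nabla f(x^{k+1};\xi)-\nabla f(x^k;\xi)\big]+p\big[\nabla f(x^k;\xi)-\nabla f(x^k)\big].$$
Assumptions 2.3 and 2.2 bound the two brackets. The conditional second moment of $Z$, and hence its variance, is at most
$$2\bar L^2\gamma^2\|g^k\|^2+2p^2\sigma^2=\tfrac18\|g^k\|^2+2\varepsilon .$$
Since $1/B\le p/6$ and $(1-p)^2\le1-p$,
$$a_{k+1}\le(1-p)a_k+p\Big(\tfrac1{48}\mathbb E\|g^k\|^2+\tfrac\varepsilon3\Big).\tag{1}$$
In particular, all second moments are finite by induction.

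Next, $\bar L$-smoothness and $\gamma=1/(4\bar L)$ give
$$8\bar L\big(f(x^{k+1})-f(x^k)\big)\le-2\langle\nabla f(x^k),g^k\rangle+\tfrac14\|g^k\|^2=\|\delta^k\|^2-\|\nabla f(x^k)\|^2-\tfrac34\|g^k\|^2 .$$
Take expectations, add (1) divided by $p$, and drop the negative multiple of $\mathbb E\|g^k\|^2$:
$$\mathbb E\|\nabla f(x^k)\|^2\le8\bar L\,\mathbb E\big[f(x^k)-f(x^{k+1})\big]+\frac{a_k-a_{k+1}}p+\frac\varepsilon3 .$$
Averaging over $k<K$ and using $K\ge24\bar L\Delta/\varepsilon+1/p$, we get
$$\frac1K\sum_{k<K}\mathbb E\|\nabla f(x^k)\|^2\le\frac1K\Big(8\bar L\Delta+\frac\varepsilon{6p}\Big)+\frac\varepsilon3\le\frac{2\varepsilon}3 .\qquad∎$$

### B.2 Proof of Theorem 5.2

By Lemma 3.1, initialization ends by time $T(B_0)$. Consider any later round, and put $t=T(B)$. A worker with $\tau_i\le t$ clears its old job within $2t$ seconds. Within another $2t$ seconds it supplies $\lfloor t/\tau_i\rfloor$ pairs. These numbers sum to $N(t)\ge B$, so the round lasts at most $4T(B)$.

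By Theorem 5.1, a uniformly chosen iterate among $x^0,\dots,x^{K-1}$ is $\varepsilon$-stationary. The $O(\cdot)$ form follows from $B\le7\sigma/\sqrt\varepsilon$, $B_0\le7\sigma^2/\varepsilon$ and $T(7S)\le7T(S)$. ∎

## C Proofs of Lower Bound

Let $V_j=\operatorname{span}(e_1,\dots,e_j)\subseteq\mathbb R^d$, with $V_0=\{0\}$. Let $\xi\sim\mathrm{Bernoulli}(q)$, where $0<q<1$. We call $F(\cdot;\xi)$ a *$q$-chain* if
$$x\in V_j\ \Longrightarrow\ \nabla F(x;\xi)\in V_{j+\xi}\qquad(0\le j<d,\ \ \xi\in\{0,1\}).$$

### C.1 The Hard Instance

**Lemma C.1.** For every $d\ge1$ and $q\in(0,1)$, there is a $q$-chain $F(\cdot;\xi)$ on $\mathbb R^d$, with mean $F$, such that:

1. $F(0)-\inf F\le49d$;
2. the gradient variance is at most $(1-q)/q$, and mean-squared smoothness holds with constant $4/\sqrt q$;
3. $\|\nabla F(x)\|\ge1/2$ whenever $x_d=0$.

*Proof.* We take
$$F(x;\xi)=3U(x)+\frac\xi q\,H(x),\qquad F=3U+H,$$
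with $U$ and $H$ defined as follows.

**The separable part.** Let $U(x)=\sum_{i=1}^d u(x_i)$, where $u(0)=0$ and
$$u'(s)=\begin{cases}-|s|,&s\le4,\\ s-8,&s\ge4.\end{cases}$$
Then $\nabla U$ is 1-Lipschitz, $\min u=u(8)=-16$, and
$$\|\nabla U(x)\|=\operatorname{dist}\big(x,\{0,8\}^d\big).\tag{2}$$

**One bump.** Let $\phi(r)=(\min\{r,2-r\})_+$ and $h(z)=\int_{\|z\|}^\infty\phi(r)\,dr$. Then $0\le h\le1$, and $h$ vanishes for $\|z\|\ge2$. Its gradient is $\nabla h(ra)=-\phi(r)a$ for $r\ge0$ and unit vectors $a$, so $\|\nabla h\|\le1$. This gradient is 1-Lipschitz, because for unit vectors $a,b$ and $r,s\ge0$,
$$\begin{aligned}\|\phi(r)a-\phi(s)b\|^2&=(\phi(r)-\phi(s))^2+\phi(r)\phi(s)\|a-b\|^2\\&\le(r-s)^2+rs\|a-b\|^2=\|ra-sb\|^2 .\end{aligned}$$

**All bumps.** Let $Q=\{v\in\{0,8\}^d:v_d=0\}$. For $v\in Q$, let $i(v)$ be the index of the first zero coordinate of $v$. Set
$$H(x)=\sum_{v\in Q}h\big(x-v+e_{i(v)}\big).$$
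The term indexed by $v$ is supported within distance 3 of $v$, and distinct vertices are at least 8 apart. Hence $H$ agrees with a single term near every point, and
$$0\le H\le1,\qquad\|\nabla H\|\le1,\qquad\nabla H\text{ is 1-Lipschitz},\qquad\nabla H(v)=-e_{i(v)}\ \ (v\in Q).\tag{3}$$

**Chain property.** Let $x\in V_j$ with $j<d$. Since $u'(0)=0$, we have $\nabla U(x)\in V_j$. If $\nabla H(x)\ne0$, it is a multiple of $x-v+e_{i(v)}$ for some $v\in Q$ with $\|x-v\|\le3$. This distance forces $v\in V_j$, so $i(v)\le j+1$ and $\nabla H(x)\in V_{j+1}$.

**Item 1.** We have $F(0)\le1$ and $F\ge-48d$.

**Item 2.** The variance is $\mathbb E(\xi/q-1)^2\,\|\nabla H(x)\|^2\le(1-q)/q$. The map $\nabla F(\cdot;\xi)$ is $(3+\xi/q)$-Lipschitz, and $\mathbb E(3+\xi/q)^2=15+1/q\le16/q$.

**Item 3.** Let $x_d=0$, let $v$ be a nearest vertex, and put $r=\|x-v\|$. Then $v\in Q$. If $r\ge1/2$, then (2) and (3) give $\|\nabla F(x)\|\ge3r-1\ge1/2$. If $r<1/2$, take $i=i(v)$. Then $|x_i|<1/2$, and (3) gives
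$$\partial_iF(x)=-3|x_i|+\partial_iH(x)\le-1+r<-1/2 .\qquad∎$$

### C.2 The Time to Traverse a Chain

**Lemma C.2.** Run any zero-respecting algorithm on a $q$-chain in $\mathbb R^d$. With probability at least $1/2$, every point submitted by time $\frac d4T\big(\frac1{4q}\big)$ has $x_d=0$.

*Proof.* Define the *level* as the least $j$ such that all gradients received so far lie in $V_j$. Points submitted at level $j$ lie in $V_j$. By the chain property, the level rises in steps of one. Moreover, the step from $j$ to $j+1$ requires a reply with $\xi=1$ to a batch submitted at level $j$.

Let $t_j$ be the time at which level $j$ is reached, with $t_0=0$, and $t_j=\infty$ if this never happens. Put $\theta=\frac12T\big(\frac1{4q}\big)$. Call stage $j\in\{0,\dots,d-1\}$ *fast* if $t_{j+1}\le t_j+\theta<\infty$.

Fix $j$. Let $I_k$ indicate that interaction $k$ returns a batch submitted at level $j$ and that $t^k\le t_j+\theta$. Each such batch is processed inside $[t_j,t_j+\theta]$, and worker $i$ needs at least $\tau_i$ seconds per batch. Lemma 3.1 therefore gives
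$$\sum_kI_k\le N(\theta)\le\frac1{4q}.$$
Since $I_k$ is determined before $\xi^k$ is drawn,
$$\mathbb P(\text{stage }j\text{ is fast})\le\sum_k\mathbb E[I_k\xi^k]=q\,\mathbb E\sum_kI_k\le\frac14 .$$

By Markov's inequality, with probability at least $1/2$ fewer than $d/2$ stages are fast. In that case $t_d>d\theta/2$. No point with $x_d\ne0$ is submitted before time $t_d$. ∎

**Remark C.3.** The proof uses the zero-respecting property only to know that points submitted at level $j$ lie in $V_j$. This remains true if the algorithm may also use the supports of pending gradients. Indeed, consider a submission at level $j<d$. By induction, all earlier batches lie in $V_j$. At most $n$ of them are pending, so with conditional probability at least $(1-q)^n>0$, none of these is answered with $\xi=1$. On that event the new batch is required to lie in $V_j$. The new batch is determined by the past, so it lies in $V_j$ regardless.

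### C.3 Proof of Theorem 6.1

Set
$$q=\frac{16\varepsilon}{16\varepsilon+\sigma^2},\qquad D=\frac{\bar L\Delta\sqrt q}{3136\,\varepsilon},\qquad d=\max\{1,\lfloor D\rfloor\}.$$
We exhibit an admissible $q$-chain on $\mathbb R^d$ such that
$$x_d=0\ \Longrightarrow\ \|\nabla f(x)\|^2\ge4\varepsilon.\tag{4}$$

If $D\ge1$, rescale the function of Lemma C.1:
$$f(x;\xi)=4\sqrt\varepsilon\,\lambda\,F(x/\lambda;\xi),\qquad\lambda=\frac{16\sqrt\varepsilon}{\bar L\sqrt q}.$$
The variance is at most $16\varepsilon(1-q)/q=\sigma^2$. Mean-squared smoothness holds with constant $16\sqrt\varepsilon/(\lambda\sqrt q)=\bar L$. The initial gap is at most $196\sqrt\varepsilon\,\lambda d=\Delta d/D\le\Delta$. Item 3 of the lemma gives (4).

If $D<1$, then $d=1$, and we take
$$f(x;\xi)=\frac{\bar L}2x^2-2\sqrt\varepsilon\,\frac\xi q\,x .$$
This is a $q$-chain because $f'(0;0)=0$. Its sample gradients are $\bar L$-Lipschitz, its variance is $4\varepsilon(1-q)/q\le\sigma^2$, and its initial gap is $2\varepsilon/\bar L\le\Delta$. Finally, $f'(0)^2=4\varepsilon$, which is (4).

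In both cases, Lemma C.2 and (4) show that every zero-respecting algorithm satisfies
$$\mathbb E\inf_{x\in X_t}\|\nabla f(x)\|^2\ge2\varepsilon>\varepsilon\qquad\text{for all }t\le\frac d4\,T\Big(\frac1{4q}\Big).$$
Since $d\ge(D+1)/3$ and $1/(4q)\ge\sigma^2/(64\varepsilon)$, it follows that
$$m_{\rm time}\ge\frac d4\,T\Big(\frac1{4q}\Big)\ge\frac{D+1}{768}\,T\Big(\frac{\sigma^2}\varepsilon\Big).$$
The theorem now follows from $\sqrt q\ge\frac12\min\{\sqrt\varepsilon/\sigma,1\}$ and $768\cdot2\cdot3136<10^7$. ∎
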